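# The Limits of PCTL Equivalences for Finite Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite Markov chain, states that satisfy the same PCTL formulas agree on every ω-regular property. Song, Zhang, Godskesen and Nielson studied the equivalences induced by PCTL and its relatives on probabilistic automata (PAs), and showed by example that this fails there. We determine exactly how far the soundness of these equivalences extends on finite PAs. PCTL equivalence preserves both the maximal and the minimal probability of an ω-regular property if and only if, after a case distinction on the first label, the property is a PCTL path formula, the negation of one, or an until formula whose undecided paths are judged by the set of labels occurring infinitely often. We give the corresponding classification for the bounded and next-free sub logics and for PCTL\*. We also show that extensions of PCTL by finitely many bounded operators starting with a next step induce the same equivalence only if they are equally expressive. Finally, continuum many logical equivalences lie between those of PCTL and PCTL\*, and no extension of PCTL by finitely many ω-regular operators induces the latter.

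## 1. Introduction

Probabilistic automata (PAs) [18] model systems with both non-deterministic and random choices. Their properties are usually written in PCTL or PCTL\* [12, 1, 6]. Before model checking, one would like to merge states that the logic cannot tell apart.

For finite transition systems, it does not matter whether one merges with respect to CTL or CTL\*, since both logics induce bisimilarity [7]. The same holds for PCTL and PCTL\* on finite Markov chains [1, 3]. Thus a reduction made for a small logic is also sound for a much larger one.

For PAs, Song, Zhang, Godskesen and Nielson [19] introduced separate bisimulations for PCTL, PCTL\* and their sub logics. They also gave a PCTL\* formula that separates two PCTL equivalent states. This leaves open how far their soundness theorems can be improved: *which properties can still be checked after identifying PCTL equivalent states?*

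The following example shows how much can be lost. Take four states $u_0,u_1,o_0,o_1$, and let $p$ hold in $u_0$ and $o_0$. The states $o_0,o_1$ alternate forever. In $u_i$ the scheduler may step to $u_{1-i}$. It may also pick $j$ and move to $u_{1-i}$, $u_j$ and $o_0$ with probabilities $\frac12$, $\frac7{16}$ and $\frac1{16}$. Every attempt to see $p$ twice in a row risks entering $o_0$, so the maximal probability of $\Box\Diamond(p\wedge\mathsf Xp)$ is $0$.

Now give each $u_i$ one more transition, which stays in $u_i$ with probability $\frac18$ and otherwise moves to $u_{1-i}$. The maximal probability from $u_0$ becomes $1$. Yet no PCTL formula changes its truth value, as the proof of Lemma 4.6 shows.

Our contributions, all for finite PAs, are the following. We call a property *preserved* if equivalent states give it the same maximal and the same minimal probability.

- We characterize the ω-regular properties preserved by PCTL equivalence (Theorem 4.8). Among logics with ω-regular path operators there is a most expressive one for which this equivalence is sound. It adds one construct to PCTL, the *Muller until*.
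- We characterize the ω-regular properties preserved by each of the other logical equivalences of [19] (Table 1).
- For extensions of PCTL by finitely many bounded operators of the form $\mathsf X\psi$, we show that distinguishing power determines expressive power (Theorem 6.1).
- We embed the subsets of an infinite set into the logical equivalences between PCTL and PCTL\*. We also show that adding finitely many ω-regular operators to PCTL never yields PCTL\* equivalence (Theorems 6.2 and 6.3).

**Organization of the paper.** Sections 2 and 3 fix notation and define preservation. Section 4 contains the two main constructions and the result for PCTL. Section 5 treats the other logics, and Section 6 compares distinguishing power with expressive power. Related work is in Section 7, and Section 8 concludes.

## 2. Preliminaries

**Distributions.** For a distribution $\mu$ on a finite set $S$ and $v\in\mathbb R^S$, let $\mu\cdot v=\sum_t\mu(t)v(t)$ and $\|v\|=\max_t|v(t)|$. The Dirac distribution at $t$ is $\mathcal D_t$.

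**Languages.** Let $V$ be a finite alphabet and $K\subseteq V^\omega$, with complement $\overline K$. Positions in words start at $0$. Maps between alphabets act on words letter by letter. $\mathrm{Inf}(z)$ is the set of letters occurring infinitely often in $z$.

The *residuals* of $K$ are the languages $w^{-1}K=\{z\mid wz\in K\}$ for $w\in V^*$. We call $K$ *trivial* if it is empty or full. It has *depth at most $i$* if membership depends only on positions $0,\dots,i$, and it is *bounded* if this holds for some $i$.

The ω-regular languages are closed under Boolean operations and are recognized by deterministic Muller automata. Each has finitely many residuals, all ω-regular. Each nonempty one contains an ultimately periodic word [20].

**Until languages.** Let $A,B\subseteq V$ be disjoint, $n\in\mathbb N\cup\{\infty\}$ and $\beta\in\{0,1\}$. Membership in $U^n_\beta(A,B)$ is decided as follows. If a letter outside $A$ occurs at a position at most $n$, the word is accepted iff the first such letter is in $B$. Otherwise it is accepted iff $\beta=1$.

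Thus $U_0^n(A,B)$ is $A\,\mathsf U^{\le n}B$, and the languages with $\beta=1$ are the complements of those with $\beta=0$. For $a\in A$ and $n\ge1$ we have
$$a^{-1}U^n_\beta(A,B)=U^{n-1}_\beta(A,B),\tag{2.1}$$
where $\infty-1=\infty$. For $a\notin A$ or $n=0$ this residual is trivial.

## 3. Probabilistic automata, logics and preservation

### 3.1. Probabilistic automata

A PA has a finite state set $S$ and a labeling $L:S\to\Sigma$, where $\Sigma=2^{AP}$ and $AP$ is finite and nonempty. Each state $s$ has a finite nonempty set of transitions $s\to\mu$, where $\mu$ is a distribution on $S$.

Schedulers may use the history and may randomize. A scheduler $\sigma$ and a state $s$ induce a measure $\Pr_{\sigma,s}$ on $S^\omega$. We write $\Pr^{\max}_s(E)=\sup_\sigma\Pr_{\sigma,s}(E)$, so the minimal probability of $E$ is $1-\Pr_s^{\max}(\overline E)$. A language over $\Sigma$, or over a quotient of $S$, is read as a set of paths by taking its inverse image.

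We use three standard facts about finite PAs [2, Chapter 10], [9].

- **(F1)** For ω-regular $E\subseteq S^\omega$ the supremum is attained. Moreover $\Pr_s^{\max}(E)=\max_{s\to\mu}\mu\cdot v$, where $v(t)=\Pr_t^{\max}(s^{-1}E)$.
- **(F2)** For both values of $\beta$, $\Pr_s^{\max}(U^n_\beta(C,D))$ converges to $\Pr_s^{\max}(U^\infty_\beta(C,D))$.
- **(F3)** Under every scheduler, the states visited infinitely often almost surely form the state set of an end component. From every state of an end component, some scheduler almost surely stays in it and visits all its states infinitely often.

### 3.2. Logics and their equivalences

An *operator* of arity $k$ is an ω-regular language $H$ over $\Gamma=2^{\{1,\dots,k\}}$. A *logic* $\mathcal L$ is a set of operators. Its formulas are
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathcal P_{\bowtie q}(H(\varphi_1,\dots,\varphi_k)),$$
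where $p\in AP$, $H\in\mathcal L$, ${\bowtie}\in\{<,\le,\ge,>\}$ and $q\in[0,1]$. Put $c(t)=\{j\mid t\models\varphi_j\}$. The last formula holds in $s$ iff $\Pr_{\sigma,s}(c^{-1}(H))\bowtie q$ for all $\sigma$.

We write $s\sim_{\mathcal L}r$ if $s$ and $r$ satisfy the same formulas. The logics of [19] have the following operators, where $i\geq1$.

- $\mathrm{PCTL}$ has $\mathsf X$, $\mathsf U$ and all $\mathsf U^{\le n}$. The logic $\mathrm{PCTL}^-$ omits $\mathsf U$, and $\mathrm{PCTL}^-_i$ also requires $n\le i$. The logic $\mathrm{PCTL}_{\setminus\mathsf X}$ has only $\mathsf U$.
- $\mathrm{PCTL}^*$ has all LTL formulas, and $\mathrm{PCTL}^*_{\setminus\mathsf X}$ those without $\mathsf X$. The logic $\mathrm{PCTL}^{*-}$ has all bounded operators, and $\mathrm{PCTL}^{*-}_i$ those of depth at most $i$.

For a finite set $V$, let $\mathcal L[V]$ consist of the languages $c^{-1}(H)$ with $H\in\mathcal L$ and $c:V\to\Gamma$, their complements, and the trivial languages. For example, $\mathrm{PCTL}[V]$ consists of the languages $VBV^\omega$ and $U^n_\beta(A,B)$.

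**Definition 3.1.** An equivalence $\mathcal R$ on $S$ is *$\mathcal L$-stable* if $s\,\mathcal R\,r$ implies $L(s)=L(r)$ and $\Pr_s^{\max}(E)=\Pr_r^{\max}(E)$ for all $E\in\mathcal L[S/\mathcal R]$.

The next lemma is the characterization argument of [19], stated for an arbitrary logic.

**Lemma 3.2.** *$\sim_{\mathcal L}$ is the largest $\mathcal L$-stable equivalence.*

*Proof.* Since $S$ is finite, every union of $\sim_{\mathcal L}$-classes is defined by a formula. If two states differ in the maximal probability of some $E\in\mathcal L[S/{\sim_{\mathcal L}}]$, a threshold between the two values gives a formula separating them. Hence $\sim_{\mathcal L}$ is stable.

Conversely, let $\mathcal R$ be stable. By (F1), the truth of a probabilistic formula is determined by the maximal probabilities of $c^{-1}(H)$ and of its complement. By induction, every formula therefore defines a union of $\mathcal R$-classes. ∎

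**Remark 3.3.** The complements in $\mathcal L[V]$ are needed. Definition 4.5 of [19] compares only maximal until probabilities. For Theorem 4.7 of that paper to hold, it must also compare the minimal ones.

To see this, take the automaton in Figure 1 of [19]. There $s$ has the transitions $(0.3,0.3,0.4)$ and $(0.5,0.4,0.1)$ to differently labeled states $s_1,s_2,s_3$, and $r$ has in addition $(0.4,0.3,0.3)$. Let $s_1,s_2$ be absorbing, and let $s_3\to\frac13\mathcal D_{s_2}+\frac23\mathcal D_{s_3}$.

The additional transition can raise $\max_\mu\mu\cdot v$ only if $v(s_1)>v(s_3)>v(s_2)$. For a vector of until probabilities this would force $v(s_2)=0$, hence $v(s_3)\in\{0,1\}$, which is impossible. So all maximal until probabilities agree. However, the minimal probability of reaching $s_2$ within two steps is $13/30$ from $s$ and $12/30$ from $r$.

We therefore work with the logical equivalences. Our counterexamples also apply to the coarser relations that compare only maxima.

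### 3.3. Preservation

**Definition 3.4.** Let $K\subseteq\Sigma^\omega$ be ω-regular.

1. $K$ is *preserved by* $\mathcal L$ if, in every PA with labels in $\Sigma$, any two states related by $\sim_{\mathcal L}$ give $K$ the same maximal and the same minimal probability.
2. $K$ is *$\mathcal L$-simple* if for each $a\in\Sigma$ there is $K_a\in\mathcal L[\Sigma]$ with $a^{-1}K=a^{-1}K_a$.

We say that $\mathcal L'$ *translates into* $\mathcal L$ if every formula of $\mathcal L'$ is equivalent, on all PAs, to a formula of $\mathcal L$.

**Lemma 3.5.**

1. *${\sim_{\mathcal L}}\subseteq{\sim_{\mathcal L'}}$ holds in all PAs iff every operator of $\mathcal L'$ is preserved by $\mathcal L$.*
2. *If every operator of $\mathcal L'$ is $\mathcal L$-simple, then $\mathcal L'$ translates into $\mathcal L$. In particular, $\mathcal L$-simple languages are preserved by $\mathcal L$.*

*Proof.* (1) For necessity, apply the operator to atomic propositions. For sufficiency, let $H\in\mathcal L'$ and let $c:S\to\Gamma$ be constant on the classes of $\mathcal R={\sim_{\mathcal L}}$. If we replace the labeling by $c$, then $\mathcal R$ remains $\mathcal L$-stable. By Lemma 3.2 and preservation, related states agree on the extreme probabilities of $c^{-1}(H)$. Thus $\mathcal R$ is $\mathcal L'$-stable.

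(2) Let $\chi_a$ say that exactly the $\varphi_j$ with $j\in a$ hold. Then $\mathcal P_{\bowtie q}(K(\vec\varphi))$ is equivalent to $\bigvee_a(\chi_a\wedge\mathcal P_{\bowtie q}(K_a(\vec\varphi)))$. If $K_a=c^{-1}(H)$, then $K_a(\vec\varphi)$ is $H$ applied to disjunctions of the $\chi_b$. For a complement, reverse the comparison and use the threshold $1-q$. A trivial $K_a$ gives a constant. Conclude by induction on formulas. ∎

## 4. The properties preserved by PCTL

This section contains the main result. We first find properties beyond the PCTL path formulas that are preserved. Two constructions then exclude all others. The first restricts how a property can depend on finite prefixes, and the second restricts its behavior at infinity.

### 4.1. The Muller until

**Definition 4.1.** For disjoint $A,B\subseteq\Sigma$ and $\mathcal F\subseteq2^A$, the *Muller until* is
$$U_{\mathcal F}(A,B)=A^*B\,\Sigma^\omega\ \cup\ \{z\in A^\omega\mid\mathrm{Inf}(z)\in\mathcal F\}.$$
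Let $\mathsf M$ be the logic consisting of all Muller untils, and let $\mathrm{PCTL}^{\mathsf M}=\mathrm{PCTL}\cup\mathsf M$.

In LTL, a Muller until is $(A\,\mathsf U\,B)\vee(\Box A\wedge\theta)$, where $\theta$ is a Boolean combination of formulas $\Box\Diamond b$. These languages are closed under complement and under inverse images of letter maps.

**Lemma 4.2.** *Every Muller until is preserved by $\mathrm{PCTL}_{\setminus\mathsf X}$, and hence by $\mathrm{PCTL}$.*

*Proof.* By closure under complement, it suffices to consider the maximal probability of $K=U_{\mathcal F}(A,B)$. Let $\mathcal R$ be $\mathrm{PCTL}_{\setminus\mathsf X}$ equivalence, $C=L^{-1}(A)$ and $D=L^{-1}(B)$.

Call the state set $T$ of an end component *good* if $L(T)\in\mathcal F$. Let $\widehat T$ be the union of the $\mathcal R$-classes meeting $T$, so that $L(\widehat T)=L(T)$. We claim that if $T$ is good, then $\Pr_t^{\max}(K)=1$ for every $t\in\widehat T$.

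Suppose first that $\widehat T$ is a single class. The event $U_1^\infty(\widehat T,\emptyset)$ of staying in $\widehat T$ has maximal probability $1$ on $T$ by (F3). By stability the same holds on $\widehat T$, and the claim follows.

Suppose next that $\widehat T$ contains several classes. For each such class $Q$, the event $U_0^\infty(\widehat T\setminus Q,Q)$ has maximal probability $1$ on $T$, and hence on $\widehat T$. Use optimal schedulers for these events in cyclic order. The resulting path almost surely stays in $\widehat T$ and visits every class infinitely often. This proves the claim.

Let $T^*$ be the union of the sets $\widehat T$ with $T$ good. For every state $s$,
$$\Pr\nolimits_s^{\max}(K)=\Pr\nolimits_s^{\max}\big(C\ \mathsf U\ (D\cup T^*)\big).$$
Here $\ge$ follows from the claim and $\le$ from (F3). The sets $C$, $D$ and $T^*$ are unions of classes, so the right-hand side is constant on each class. ∎

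### 4.2. Dependence on finite prefixes

Fix an ω-regular $K\subseteq\Sigma^\omega$ and a letter $a$ such that $J=a^{-1}K$ is not trivial. Our aim is to build a transition that helps to maximize the probability of $K$, but helps with no formula of a given logic.

Choose a finite set $Z$ of ultimately periodic words such that any two distinct languages among $\emptyset$, $\Sigma^\omega$ and the residuals of $J$ differ on $Z$. Close $Z$ under suffixes; it remains finite. We regard each $z\in Z$ as a state. Its label is the first letter of $z$, and its only transition leads to $z$ without that letter. The unique path $\hat z\in Z^\omega$ from this state has trace $z$.

**Definition 4.3.** The *frame of width $N$* is the set $V=W\cup Z$, where $W=\Sigma\times\{1,\dots,N\}$ and $L(b,j)=b$. Its distinguished state is $s=(a,1)$.

A *pattern* is a subset of $W^*Z$. For $E\subseteq V^\omega$ put
$$\mathrm{pat}(E)=\{\pi z\in W^*Z\mid\pi\hat z\in E\}.$$
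The *target pattern* is $G=\{\pi z\mid L(\pi)z\in J\}$. A pattern *matches* if it agrees with $G$ on all $\pi z$ in which $\pi$ is repetition-free. This includes the empty $\pi$.

Patterns form a compact space under pointwise convergence. Let $\mathrm{Pat}(\mathcal L)$ be the closure of $\{\mathrm{pat}(s^{-1}E)\mid E\in\mathcal L[V]\}$.

**Lemma 4.4.** *Suppose that $\mathrm{Pat}(\mathcal L)$ is countable and contains no matching pattern. Then there is a PA with rational probabilities and states $s\sim_{\mathcal L}r$ such that $\Pr_s^{\max}(K)<\Pr_r^{\max}(K)$. Only $s$ and $r$ have more than one transition.*

*Proof.* *Step 1: a Markov chain that separates $G$ from the logic.* Let $\mathcal X$ be the set of families $x=(x_u)_{u\in W}$ of distributions on $V$ with full support. It is a connected open subset of an affine space. Together with the transitions of $Z$, each $x$ defines a Markov chain $M_x$ on $V$.

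For a pattern $F$ and $u\in V$, let $p_F(x)(u)$ be the probability in $M_x$ that the path from $u$, cut after its first state in $Z$, belongs to $F$. This is a power series in the entries of $x$. Since $x_u(W)<1$ for all $u\in W$, the series converges geometrically in a complex neighborhood of each $x\in\mathcal X$, uniformly in $F$. Hence $p_F$ is real analytic on $\mathcal X$, and $(F,x)\mapsto p_F(x)$ is continuous.

Let $F\in\mathrm{Pat}(\mathcal L)$. It disagrees with $G$ on some $\pi z$ with $\pi$ repetition-free. As no state is repeated, we can choose $x$ so that this path has probability greater than $\frac12$ from its first state $u$. Then $p_F(x)(u)$ and $p_G(x)(u)$ lie on different sides of $\frac12$. So $p_F\ne p_G$, and by analyticity the closed set $\{x\mid p_F(x)=p_G(x)\}$ is nowhere dense.

By Baire's theorem, these countably many sets do not cover $\mathcal X$. By compactness of $\mathrm{Pat}(\mathcal L)$, the function
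$$\delta(x)=\min_{F\in\mathrm{Pat}(\mathcal L)}\|p_F(x)-p_G(x)\|$$
is continuous and somewhere positive. Fix a rational $x$ and a rational $\varepsilon>0$ with $\delta(x)\ge2\varepsilon$. Put $g=p_G(x)$. This vector is rational because $G$ is a regular language.

*Step 2: the transitions.* Choose $\top,\bot\in Z$ with $\top\in J$ and $\bot\notin J$. For each $u\in V$ define two vectors $d_u^+,d_u^-\in\mathbb Q^V$ by
$$d_u^\pm\cdot v=\pm\Big(v(u)-g(u)v(\top)-(1-g(u))v(\bot)\Big)-\varepsilon\big(v(\top)-v(\bot)\big).$$
The entries of each vector sum to $0$. For every $v$ with $v(\top),v(\bot)\in\{0,1\}$ we have
$$\text{all }d_u^\pm\cdot v\text{ are negative}\iff v(\top)=1,\ v(\bot)=0\text{ and }\|v-g\|<\varepsilon.\tag{4.1}$$
Indeed, $d_u^+\cdot v+d_u^-\cdot v<0$ forces $v(\top)=1$ and $v(\bot)=0$. In that case $d_u^\pm\cdot v=\pm(v(u)-g(u))-\varepsilon$.

Let $\tau>0$ be rational and so small that all $x_s+\tau d_u^\pm$ are distributions with full support. In $M_x$, replace the transition of $s$ by these $2|V|$ transitions. Add a state $r$ with label $a$. It has the same transitions as $s$, and in addition $r\to x_s$. No transition enters $r$.

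*Step 3: the values.* For a pattern $F$ and $u\in V$, let $v_F(u)$ be the supremum, over schedulers of this PA, of the probability that the cut path from $u$ belongs to $F$. On $Z$ the vector $v_F$ takes values in $\{0,1\}$.

Let $\kappa$ bound the $\ell_1$-norms of the $d_u^\pm$, and let $T$ bound the expected time that $M_x$ needs to reach $Z$. Under any scheduler, each step from a state of $V$ is within total variation distance $\kappa\tau$ of the step of $M_x$. So the two runs can be coupled to have different cut paths with probability at most $\kappa\tau T$. Choose $\tau<\varepsilon/(\kappa T)$. Then
$$\|v_F-p_F(x)\|<\varepsilon\quad\text{for every pattern }F.\tag{4.2}$$

Let $\mathcal R$ be the equivalence that identifies only $s$ and $r$, and identify its quotient with $V$. Every scheduler reaches $Z$ almost surely. By (F1), the maximal probability of an ω-regular $E\subseteq V^\omega$ from $t\in\{s,r\}$ is therefore
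$$\max_{t\to\mu}\mu\cdot v_F,\qquad\text{where }F=\mathrm{pat}(s^{-1}E).$$

If $E\in\mathcal L[V]$, then $\|v_F-g\|>\varepsilon$ by (4.2) and the choice of $\varepsilon$. By (4.1), some $d_u^\pm\cdot v_F$ is nonnegative. The additional transition $x_s$ then does not raise the maximum. Hence $\mathcal R$ is $\mathcal L$-stable, and $s\sim_{\mathcal L}r$.

For the property $K$ the pattern is $G$. By (4.1) and (4.2), all $d_u^\pm\cdot v_G$ are negative. Thus $x_s$ is strictly better for $K$ than every transition of $s$. ∎

Consequently, if $K$ is preserved by $\mathcal L$ and $\mathrm{Pat}(\mathcal L)$ is countable, some pattern in $\mathrm{Pat}(\mathcal L)$ matches.

We next read off the form of $J$ from a match. Every word of length at most $N$ is $L(\pi)$ for a repetition-free $\pi\in W^*$. If $\mathrm{pat}(E)$ matches and $\pi,\pi'$ are repetition-free, the choice of $Z$ gives two rules.

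- **(R1)** If $\pi^{-1}E$ is empty, so is $L(\pi)^{-1}J$. If it is full, so is $L(\pi)^{-1}J$.
- **(R2)** If $\pi^{-1}E$ and $\pi'^{-1}E$ contain the same paths $\hat z$, then $L(\pi)^{-1}J=L(\pi')^{-1}J$.

By (2.1), the residual by $s$ of a language in $\mathrm{PCTL}[V]$ either has depth $0$ or is $U^n_\beta(C,D)$ with $s\in C$. There are finitely many triples $(C,D,\beta)$, and $U^n_\beta(C,D)$ converges pointwise to $U^\infty_\beta(C,D)$. So taking the closure adds no patterns, and $\mathrm{Pat}(\mathrm{PCTL})$ is countable.

**Lemma 4.5.** *Let $N\ge|Z|$. Let $E\subseteq V^\omega$ have depth $0$, or be $U^n_\beta(C,D)$ with $s\in C$. If $\mathrm{pat}(E)$ matches, one of the following holds.*

- *(i) $J$ has depth $0$.*
- *(ii) $n<N$, and $J=U^n_\beta(A,B)$ for some disjoint $A,B\subseteq\Sigma$ with $a\in A$.*
- *(iii) $n\ge N$, and there are disjoint $A,B\subseteq\Sigma$ with $a\in A$ such that*
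$$b^{-1}J=J\ \ (b\in A),\qquad b^{-1}J=\Sigma^\omega\ \ (b\in B),\qquad b^{-1}J=\emptyset\ \ (b\notin A\cup B).\tag{4.3}$$

*Proof.* Suppose (i) fails. Then $L(u_0)^{-1}J$ is nontrivial for some $u_0\in W$. By (R1), $E=U^n_\beta(C,D)$ with $n\ge1$ and $u_0\in C$.

Let $u\in W$. If $u\in C$, then $L(u)^{-1}J=L(u_0)^{-1}J$ by (R2), and this is nontrivial. By (R1), $L(u)^{-1}J$ is full if $u\in D$, and empty if $u\notin C\cup D$. So the label of $u$ determines which of the three cases holds. Hence there are $A,B$ such that a state of $W$ is in $C$ iff its label is in $A$, and in $D$ iff its label is in $B$. Since $s\in C$, we have $a\in A$.

If $n<N$, apply (R1) to repetition-free paths spelling the words of length $n+1$. This gives $J=U^n_\beta(A,B)$.

Otherwise $n\ge|Z|$. Every state of a path $\hat z$ already occurs in positions $0,\dots,|Z|-1$. So $U^n_\beta(C,D)$ and $U^{n-1}_\beta(C,D)$ contain the same paths $\hat z$. Apply (R2) to the empty path and a single state of $C\cap W$. This gives $b^{-1}J=J$ for all $b\in A$. ∎

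### 4.3. Dependence on the behavior at infinity

Condition (4.3) does not determine $J$ on $A^\omega$. The previous construction cannot test this part, since its paths almost surely leave $W$. We therefore generalize the example from the introduction.

**Lemma 4.6.** *Let $a\in\Sigma$ and $y=y_0\cdots y_{m-1}\in\Sigma^+$, and let $I$ be the set of letters of $y$. There is a PA with rational probabilities and states $s\sim_{\mathrm{PCTL}}r$ such that:*

1. *from $s$, under every scheduler, the trace is almost surely in $aI^*y^\omega$;*
2. *from $r$, under some scheduler, the trace is $ay_0\xi$ with $\xi\in I^\omega$, where at each position of $\xi$ every letter of $I$ has conditional probability at least $1/(4m)$ given the past.*

*Proof.* Let $\eta=2^{-m-2}$, and take indices modulo $m$. The PA $\mathcal Q$ has states $u_i$ and $o_i$ labeled $y_i$, and a state $s$ labeled $a$. Its transitions are $s\to\mathcal D_{u_0}$, $o_i\to\mathcal D_{o_{i+1}}$ and
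$$\text{step:}\ \ u_i\to\mathcal D_{u_{i+1}},\qquad\text{jump to }j:\ \ u_i\to\tfrac12\mathcal D_{u_{i+1}}+(\tfrac12-\eta)\mathcal D_{u_j}+\eta\mathcal D_{o_0}.$$
The PA $\mathcal Q'$ is a copy of $\mathcal Q$ with the additional transitions
$$\text{shuffle:}\ \ u_i\to\tfrac34\mathcal D_{u_{i+1}}+\tfrac1{4m}\textstyle\sum_j\mathcal D_{u_j}.$$
Take the disjoint union, and let $r$ be the copy of $s$.

Every jump enters $o_0$ with probability $\eta$. So almost surely only finitely many jumps are taken, which gives (1). Always shuffling gives (2).

It remains to show that pairing each state with its copy is PCTL-stable. Fix disjoint sets $C,D$ of states of $\mathcal Q$ and $\beta\in\{0,1\}$. Let $v_n$ be the vector of maximal probabilities of $U^n_\beta(C,D)$ in $\mathcal Q$. We prove the following.

> **Claim.** For all finite $n$ and all $i$, some step or jump from $u_i$ gives $v_n$ at least the expectation that the shuffle gives it.

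Given the claim, (F1) and induction on $n$ show that the vectors $v_n$ are the same in $\mathcal Q'$. The case $n=0$, $\beta=0$ of the claim covers the next operator, and (F2) covers $n=\infty$. So the claim implies stability.

Put $M_n=\max_jv_n(u_j)$ and $w=v_n(u_{i+1})$. The shuffle gives at most $\frac34w+\frac14M_n$. If $w=M_n$, the step suffices. The best jump exceeds this bound by
$$\tfrac14(M_n-w)-\eta\,\big(M_n-v_n(o_0)\big).$$
The path from $o_0$ is unique, so $v_n(o_0)\in\{0,1\}$. If it is $1$, the jump suffices. We may therefore assume $w<M_n$ and $v_n(o_0)=0$, and we must show
$$M_n-w\ \ge\ 2^{-m}M_n.\tag{4.4}$$

*Case 1: some $u_j$ is in $D$.* Then $M_n=1$. Following the cycle from $u_{i+1}$ for $m-1$ steps meets $D$, so this prefix decides membership in $U^n_\beta(C,D)$. The decision is negative, since otherwise steps would achieve $w=1$. Every scheduler of $\mathcal Q$ produces this prefix with probability at least $2^{-(m-1)}$. Hence (4.4) holds.

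*Case 2: no $u_j$ is in $D$, and $\beta=0$.* A path from a state $u_j$ can reach $D$ only through $o_0$. For $k\le n$ we have $v_k(o_0)\le v_n(o_0)=0$. So $M_n=0$, contradicting $w<M_n$.

*Case 3: no $u_j$ is in $D$, and $\beta=1$.* Since $w<1$, some $u_j$ is outside $C$. Let $d(j)\le m-1$ be the distance along the cycle from $u_j$ to the first state outside $C$. By induction on $k$, $v_k(u_j)=f_k(d(j))$, where $f_k(0)=0$ and, for $d\ge1$,
$$f_0(d)=1,\qquad f_{k+1}(d)=\max\{f_k(d-1),\ \tfrac12f_k(d-1)+c_k\}.$$
Here $c_k=(\frac12-\eta)M_k+\eta v_k(o_0)\ge M_k/4$.

The map $t\mapsto\max\{t,t/2+c_k\}$ has slope at least $\frac12$. So each $f_k$ is nondecreasing, and for $e\ge d\ge1$,
$$f_{k+1}(e)-f_{k+1}(d)\ \ge\ \tfrac12\big(f_k(e-1)-f_k(d-1)\big).$$
Write $w=f_n(d)$ and $M_n=f_n(e)$ with $d<e\le m-1$. We have $d\le n$, since otherwise steps would achieve $w=1$. Applying the last inequality $d$ times gives
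$$M_n-w\ \ge\ 2^{-d}f_{n-d}(e-d).$$

If $n=d$, then $f_{n-d}(e-d)=1$. Otherwise $f_{n-d}(e-d)\ge c_{n-d-1}\ge M_{n-d-1}/4\ge M_n/4$, because $U_1^k(C,D)$ decreases with $k$. Since $d\le m-2$, (4.4) follows in both cases. ∎

**Lemma 4.7.** *Let $K$ be ω-regular, and let $J=a^{-1}K$ satisfy (4.3). If $J$ is not a Muller until, there are PCTL equivalent states $s,r$ and $K'\in\{K,\overline K\}$ with $\Pr_s^{\max}(K')=0$ and $\Pr_r^{\max}(K')=1$.*

*Proof.* Outside $A^\omega$, the language $J$ agrees with $A^*B\,\Sigma^\omega$. Since $J$ is not a Muller until, there is a nonempty $I\subseteq A$ such that $Y=\{z\in A^\omega\mid\mathrm{Inf}(z)=I\}$ meets both $J$ and $\overline J$.

Take a deterministic Muller automaton for $J$ and restrict it to the letters of $I$. Let $\xi\in I^\omega$ be a random word in which the conditional probability of every letter is bounded below by a positive constant. The run on $\xi$ almost surely enters a bottom strongly connected component and visits all its states infinitely often.

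If the letters are independent and uniform, each reachable bottom component is entered with positive probability. By (4.3), $J\cap I^\omega$ is a tail event, so in this case it has probability $0$ or $1$. Hence the reachable bottom components are all accepting or all rejecting. So there is $J'\in\{J,\overline J\}$ that contains every random word $\xi$ as above almost surely. Let $K'\in\{K,\overline K\}$ satisfy $a^{-1}K'=J'$.

The nonempty ω-regular language $Y\setminus J'$ contains a word $wy^\omega$. The letters of $y$ are exactly those of $I$. By (4.3), no word of $I^*y^\omega$ is in $J'$, and $y_0^{-1}J'=J'$. Lemma 4.6 now gives the required states. ∎

### 4.4. The characterization

**Theorem 4.8.** *An ω-regular $K\subseteq\Sigma^\omega$ is preserved by PCTL iff it is $\mathrm{PCTL}^{\mathsf M}$-simple. Explicitly, for each $a\in\Sigma$ it must agree on $a\Sigma^\omega$ with a language of one of the forms*
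$$\Sigma B\,\Sigma^\omega,\qquad U^n_\beta(A,B)\ \ (n\in\mathbb N),\qquad U_{\mathcal F}(A,B).$$
*This is decidable from an LTL formula or a Büchi automaton for $K$.*

*Proof.* By Lemmas 4.2 and 3.5(1), PCTL and $\mathrm{PCTL}^{\mathsf M}$ induce the same equivalence. Sufficiency follows from Lemma 3.5(2).

Conversely, let $K$ be preserved, and let $a\in\Sigma$. If $J=a^{-1}K$ is trivial, the first form applies. Otherwise take a frame of width $N=|Z|$. By Lemma 4.4 some pattern in $\mathrm{Pat}(\mathrm{PCTL})$ matches, so one of the cases of Lemma 4.5 holds.

- In case (i), $J=B\Sigma^\omega$ for some $B$. Take $K_a=\Sigma B\Sigma^\omega$.
- In case (ii), take $K_a=U^{n+1}_\beta(A,B)$ and use (2.1).
- In case (iii), $J$ is a Muller until by Lemma 4.7, and $a^{-1}J=J$. Take $K_a=J$.

The set $Z$ is computable, and $n<|Z|$ in case (ii). So for each $a$ there are finitely many candidates for $K_a$. Each is checked by an equivalence test for ω-regular languages. ∎

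Together with Lemma 3.5, this gives the limit of the soundness theorem for PCTL.

**Corollary 4.9.** *Let $\mathcal L$ be any set of ω-regular operators. PCTL equivalence is sound for $\mathcal L$ on all finite PAs iff $\mathcal L$ translates into $\mathrm{PCTL}^{\mathsf M}$.*

**Example 4.10.** The properties $\Diamond\Box p$, $\ \Box\Diamond p\to\Box\Diamond q$ and $\Box\Diamond p\to\Diamond q$ are Muller untils, so they are preserved.

If $K$ is preserved, the theorem shows that for each $a$ at most one of the languages $(ab)^{-1}K$, $b\in\Sigma$, is nontrivial. With $a=\emptyset$, this excludes $\Diamond p\wedge\Diamond q$ and the response property $\Box(p\to\Diamond q)$.

The theorem also shows that if $a^{-1}K$ is not bounded, then $(aa)^{-1}K=a^{-1}K$. With $a=\{p\}$, this excludes even $\mathsf X\Diamond p$.

## 5. The other logical equivalences

### 5.1. Bounded logics and PCTL without next

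**Theorem 5.1.** *Let $K$ be ω-regular and $i\ge1$.*

1. *$K$ is preserved by $\mathrm{PCTL}^-_i$ iff it is $\mathrm{PCTL}^-_i$-simple.*
2. *$K$ is preserved by $\mathrm{PCTL}^{*-}_i$ iff it has depth at most $i$.*
3. *$K$ is preserved by $\mathrm{PCTL}_{\setminus\mathsf X}$ iff it is $\mathsf M$-simple.*

*Proof.* Sufficiency follows from Lemmas 3.5 and 4.2.

For necessity, let $J=a^{-1}K$ be nontrivial and take $N\ge\max\{i,|Z|\}$. For each of the three logics, $\mathcal L[V]$ is finite. By Lemma 4.4, $\mathrm{pat}(E)$ matches for some $E=s^{-1}E_0$ with $E_0\in\mathcal L[V]$.

(1) Lemma 4.5 applies, with $n\le i-1<N$ if $E$ is an until language. So case (i) or (ii) holds. The language $K_a$ from the proof of Theorem 4.8 is then in $\mathrm{PCTL}^-_i[\Sigma]$.

(2) Membership in $E$ depends only on the first $i$ letters. By (R1) the same holds for $J$.

(3) Here $E$ is trivial or is $U^\infty_\beta(C,D)$ with $s\in C$. So $s^{-1}E=E$, and (R2) gives $a^{-1}J=J$. Since $J$ is nontrivial, it does not have depth $0$. Hence case (iii) of Lemma 4.5 holds. PCTL equivalent states are also $\mathrm{PCTL}_{\setminus\mathsf X}$ equivalent, so $J$ is a Muller until by Lemma 4.7. Take $K_a=J$. ∎

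### 5.2. PCTL\* with and without next

A *block* of a word is a maximal factor consisting of one repeated letter. Let $\rho(z)$ be obtained by replacing each block of $z$ by one letter, and appending $\#^\omega$ if there are only finitely many blocks. A language $K$ is *stutter invariant* if $K=\rho^{-1}(\rho(K))$.

**Theorem 5.2.**

1. *Every ω-regular language is preserved by $\mathrm{PCTL}^{*-}$, and hence by $\mathrm{PCTL}^*$.*
2. *An ω-regular language is preserved by $\mathrm{PCTL}^*_{\setminus\mathsf X}$ iff it is stutter invariant.*

*Proof.* (1) Let $s,r$ be equivalent and $q<\Pr_{\sigma,s}(K)$. By symmetry and complementation, it suffices to show $\Pr_r^{\max}(K)\ge q$.

By inner regularity there is a closed $Y\subseteq K$ with $\Pr_{\sigma,s}(Y)\ge q$. Let $Y_n$ be the set of words whose first $n$ letters begin a word of $Y$. These languages are bounded and decrease to $Y$. By equivalence, $\Pr_r^{\max}(Y_n)\ge q$. Backward induction gives deterministic schedulers $\sigma_n$ that attain these maxima.

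A deterministic scheduler consists of countably many choices, each from a finite set. So a subsequence of $(\sigma_n)$ converges, choice by choice, to some $\sigma'$. The probability of $Y_k$ depends on finitely many choices, and $\Pr_{\sigma_n,r}(Y_k)\ge q$ for $n\ge k$. Hence $\Pr_{\sigma',r}(Y_k)\ge q$ for all $k$, and so $\Pr_{\sigma',r}(K)\ge q$.

(2) Let $K$ be stutter invariant. The set $\rho(K)$ is Borel, since it consists of the words of $K$ without equal adjacent letters and countably many further words. Choose a closed $Y\subseteq\rho(K)$ and sets $Y_n$ as in (1), using the image measure under $\rho$.

Each $\rho^{-1}(Y_n)$ is definable without $\mathsf X$. It is a finite union of languages
$$b_1\wedge\big(b_1\,\mathsf U\,(b_2\wedge(b_2\,\mathsf U\cdots\theta))\big),$$
where adjacent letters $b_j$ differ and $\theta$ is $b_k$ or $\Box b_k$. So $\Pr_r^{\max}(\rho^{-1}(Y_n))\ge q$.

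A *block scheduler* acts as follows. At the start of each block it selects a memoryless deterministic scheduler, depending on the first states of the blocks so far. It follows that scheduler until the label changes.

Block schedulers attain the maximum for $\rho^{-1}(Y_n)$, by backward induction on the first $n$ blocks. Indeed, within one block the payoff depends only on the first state of the next block, or on there being none. Make the states with other labels absorbing, with their payoff as reward. Give the remaining states the payoff for never leaving as reward. This is a mean payoff problem in a finite Markov decision process, which has a memoryless deterministic optimal scheduler [16, Chapter 9].

A block scheduler again consists of countably many finite choices, and the probability of $\rho^{-1}(Y_k)$ depends on finitely many of them. The limit argument of (1) therefore applies.

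Conversely, suppose $K$ is not stutter invariant. The stutter closure $\mathrm{cl}(H)=\rho^{-1}(\rho(H))$ of an ω-regular language is ω-regular [15]. So there are ultimately periodic words $z\in K\cap\mathrm{cl}(\overline K)$ and $z'\in\overline K\cap\mathrm{cl}(\{z\})$.

Regard their suffixes as states, as in Section 4.2, and relate states with the same image under $\rho$. The paths from related states visit the same sequence of classes up to stuttering. LTL without $\mathsf X$ is stutter invariant, so the relation is stable. Hence $z$ and $z'$ are equivalent, but they give $K$ the probabilities $1$ and $0$. ∎

### 5.3. Taxonomy of preserved properties

By (F2) and Lemma 3.2, $\mathrm{PCTL}^-$ and PCTL induce the same equivalence. Table 1 thus covers the logical equivalences of [19]. In each row, a case distinction on the first label is allowed.

**Table 1.** The ω-regular properties whose maximal and minimal probabilities are preserved on finite PAs.

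| Equivalence | Exactly these properties are preserved |
|---|---|
| $\mathrm{PCTL}^-_i$ | next; until with bound at most $i$; their negations |
| $\mathrm{PCTL}^-$, $\mathrm{PCTL}$ | next; bounded until; their negations; Muller until |
| $\mathrm{PCTL}_{\setminus\mathsf X}$ | Muller until |
| $\mathrm{PCTL}^{*-}_i$ | properties of depth at most $i$ |
| $\mathrm{PCTL}^{*-}$, $\mathrm{PCTL}^*$ | all |
| $\mathrm{PCTL}^*_{\setminus\mathsf X}$ | stutter invariant properties |

## 6. Distinguishing power and expressive power

On finite Markov chains, all logics between $\{\mathsf X\}$ and PCTL\* induce the same equivalence. On PAs, the equivalence can determine the logic.

A *next operator* is an operator $\Gamma H'$ with $H'$ bounded. In other words, it has the form $\mathsf X\psi$, where $\psi$ uses only Boolean connectives and $\mathsf X$. Every bounded operator is a case distinction between next operators, so these operators together express all of $\mathrm{PCTL}^{*-}$.

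**Theorem 6.1.** *Let $\mathcal B$ be PCTL or empty, let $\mathcal N$ be a finite set of next operators, and let $\mathcal L=\mathcal B\cup\mathcal N$. A bounded language is preserved by $\mathcal L$ iff it is $\mathcal L$-simple.*

*Consequently, let $\mathcal L'=\mathcal B\cup\mathcal N'$ for any set $\mathcal N'$ of bounded operators. Then ${\sim_{\mathcal L}}\subseteq{\sim_{\mathcal L'}}$ in all finite PAs iff $\mathcal L'$ translates into $\mathcal L$.*

*Proof.* By Lemma 3.5 it suffices to show that a bounded preserved $K$ is $\mathcal L$-simple. Let $J=a^{-1}K$ be nontrivial. Choose $\ell$ such that $J$, and every $H'$ with $\Gamma H'\in\mathcal N$, depends only on the first $\ell$ letters. Let $\gamma$ bound the sizes of the alphabets in $\mathcal N$, and take $N\ge\max\{|Z|,\ell\gamma\}$.

The operators of $\mathcal N$ contribute finitely many patterns. So $\mathrm{Pat}(\mathcal L)$ is countable, and by Lemma 4.4 some pattern matches. By (R1) it is not the pattern of a trivial language.

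Suppose the pattern comes from PCTL. Case (iii) of Lemma 4.5 is impossible, since $J=(a^\ell)^{-1}J$ would be trivial. Cases (i) and (ii) give $K_a\in\mathrm{PCTL}[\Sigma]$ as before.

Otherwise the pattern is that of $c^{-1}(H')$, where $c:V\to\Gamma$ and $\Gamma H'$ or its complement is in $\mathcal N$. For each $b\in\Sigma$, at least $\ell$ of the $N$ states $(b,j)$ have the same value under $c$. Call this value $h(b)$.

Every $w\in\Sigma^\ell$ is then spelled by a repetition-free $\pi$ with $c(\pi)=h(w)$. By (R1), $J=h^{-1}(H')$. Take $K_a=h^{-1}(\Gamma H')$. ∎

For $I\subseteq\{2,3,\dots\}$, let $\mathcal L_I=\mathrm{PCTL}\cup\{\mathsf X^n\mid n\in I\}$. Here $\mathsf X^n\varphi$ says that $\varphi$ holds after exactly $n$ steps.

**Theorem 6.2.** *${\sim_{\mathcal L_I}}\subseteq{\sim_{\mathcal L_{I'}}}$ holds in all finite PAs iff $I'\subseteq I$. Hence the logics between PCTL and PCTL\* induce continuum many different equivalences on the class of finite PAs.*

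*Proof.* Sufficiency is immediate. For necessity we show that $K=\mathsf X^kp$ is not preserved by $\mathcal L_I$ if $k\ge2$ and $k\notin I$. Fix any $a$, so that $J=\mathsf X^{k-1}p$, and take $N\ge\max\{k,|Z|\}$.

A pattern of $\mathsf X^n$ tests whether position $n-1$ of $\pi\hat z$ lies in a set $D\subseteq V$. Every $\hat z$ is ultimately periodic with period $|Z|!$. So for fixed $D$ these patterns converge as $n\to\infty$ in a residue class modulo $|Z|!$. Taking the closure thus adds finitely many patterns, and $\mathrm{Pat}(\mathcal L_I)$ is countable.

Choose repetition-free $\pi,\pi'$ of length $k$ that differ only in the last state, with $p$ true in exactly one of the two last states. Let $z\in Z$. The target pattern separates $\pi z$ from $\pi'z$. No pattern of $\mathsf X^n$ with $n\ne k$ does so, and neither does a limit of such patterns.

It remains to exclude the PCTL patterns, using Lemma 4.5. All residuals $b^{-1}J$ are nontrivial, so case (i) fails. For the same reason case (ii) would force $A=\Sigma$, making $J$ trivial. Case (iii) fails because $J$ is bounded and nontrivial. So no pattern matches, and Lemma 4.4 applies. ∎

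Finally, PCTL\* equivalence needs operators with arbitrarily many residuals, even if all bounded untils are available.

**Theorem 6.3.** *Let $\mathcal L$ consist of PCTL and all ω-regular operators with at most $k$ residuals. If $j\ge2$ and $2^j>k$, then $\Diamond p_1\wedge\dots\wedge\Diamond p_j$ is not preserved by $\mathcal L$. In particular, no extension of PCTL by finitely many ω-regular operators induces an equivalence that is sound for $\mathrm{PCTL}^*$, or even for $\mathrm{PCTL}^*_{\setminus\mathsf X}$, on all finite PAs.*

*Proof.* Let $K$ be this property and $a=\emptyset$. Then $J=K$, and the $2^j$ residuals $b^{-1}J$ with $b\in\Sigma$ are pairwise different. Take $N=|Z|$.

Inverse images under letter maps, complements and residuals do not increase the number of residuals. The pattern of a language over $V$ with at most $k$ residuals is described by a deterministic automaton over $W$ with at most $k$ states, together with a subset of $Z$ for each state. There are finitely many such patterns, so $\mathrm{Pat}(\mathcal L)$ is countable.

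If one of these patterns matched, (R2) would give $2^j\le k$. If a PCTL pattern matched, Lemma 4.5 would allow at most one nontrivial language among the $b^{-1}J$, whereas there are $2^j-1\ge3$. So Lemma 4.4 applies. For the last statement, choose $k$ to bound the number of residuals of the added operators. ∎

## 7. Related work

The closest work is [19]. It introduces the bisimulations that motivate our question, and separates PCTL from PCTL\* equivalence by examples, with and without the next operator. The idea of adding a transition that one logic can use and another cannot is taken from those examples. Lemma 4.4 turns it into a construction for a prescribed property and a prescribed, possibly infinite, set of operators. We know of no earlier classification of the properties preserved by PCTL equivalence on PAs.

Chatterjee, de Alfaro, Faella and Legay [8] study qualitative logics, which compare probabilities only with $0$ and $1$. They show that the CTL-like and CTL\*-like versions induce the same equivalence on alternating Markov decision processes, but not in general. In Lemma 4.7 the difference is also qualitative, but the two states agree on all quantitative PCTL formulas, including those with step bounds.

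Step 2 of Lemma 4.4 views the transitions of a state through the function $v\mapsto\max_\mu\mu\cdot v$. This view, and the difference between testing sets and testing real-valued vectors, underlies Mio's upper-expectation bisimilarity [14]. Bisimulations that match one set of classes at a time are studied by Bernardo, De Nicola and Loreti [5].

Our positive results use known techniques. Lemma 4.2 combines de Alfaro's end components [9] with conditions of the kind that Emerson and Lei used for fairness [11]. The approximation in Theorem 5.2 is a capacity argument, in the spirit of Desharnais, Gupta, Jagadeesan and Panangaden [10].

For transition systems, the analogous questions concern expressive power alone. Examples are the common fragments of branching time logics and LTL [13, 4], and the theorem of Rabinovich and Maoz that no finite set of modalities expresses CTL\* [17]. Theorem 6.3 shows that on PAs a finite set does not even suffice to obtain the same equivalence.

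## 8. Conclusion and future work

We have determined which ω-regular properties are preserved by the PCTL equivalences on finite PAs. The soundness theorem for PCTL extends to the Muller until and, up to case distinctions, to no other ω-regular operator. The theorems for the logics of fixed depth admit no such extension.

Two questions remain open. The first is the classification when only the maximal probability has to be preserved. Lemma 4.4 applies to this case, but Lemma 4.7 may pass to the complement. The second is to characterize the individual PCTL\* state formulas, with fixed thresholds, that are invariant under PCTL equivalence.
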